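\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\fh}{\widehat f_n}
\newcommand{\gain}{\widehat\Delta}
\newcommand{\ssq}{\mathrm{SS}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Pointwise Consistency of the Oblique-axis Regression Tree, with a Correction of the Threshold Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oblique-axis regression tree (ORT) splits noisy lattice data along hyperplanes until no split has impurity gain above a threshold $r_n$. Basak, Roy and Mukherjee state that, if $\sum_n\sqrt{r_n}<\infty$, its leaf averages converge almost everywhere, almost surely, to a piecewise continuous regression function. We show that this needs a correction: in dimension one, the conclusion fails for every such threshold. We then give a short proof of a corrected theorem. The stopping rule forces a leaf average to be close to a kernel average over the same leaf, so neither the limiting leaves nor the jump set need be examined. For any $r_n\to0$, this gives convergence at every continuity point whose leaves are much more than $\log n$ pixels thick. When $r_n$ decreases slowly, the original conclusion follows with no assumption on leaf size, both for nested trees and for arbitrary trees along dyadic resolutions.
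\end{abstract}

\section{Introduction}
A regression tree cuts its domain into cells and averages the data in each cell \citep{cart}. If the cuts may be arbitrary hyperplanes, the cells can follow slanted edges, which suits images and other surfaces with jumps. \citet{brm}, henceforth BRM, study such a tree on a lattice of $n^p$ points. Their main result, Theorem 3.9 of the arXiv version, asserts that the estimator converges almost everywhere, almost surely. Their argument classifies the limit of a nested sequence of leaves by its dimension and its position relative to the jumps, and applies the Cram\'er--Wold theorem in each dimension.

That theorem is false as printed, because its threshold is so small that the tree fits the noise. In this paper, we prove this, repair the statement, and replace the classification of leaves by a single inequality.

\subsection{Literature review on consistency of regression trees}
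Classical almost sure results for data-dependent partitions assume that the cells shrink while retaining enough observations \citep{go,nobel}. \citet{olshen} shows that these conditions do not give almost everywhere convergence for all integrable functions when the partitions are not nested. \citet{bps} obtain pointwise bounds for well-shaped cells, and \citet{ckt} show that small cells can make a tree inconsistent at a point.

The closest work on oblique trees is that of \citet{cck} and \citet{zlx}, who prove mean square consistency. As in \citet{kt}, they use two facts that we also use: the gains telescope down the tree, and the best gain in a node bounds the covariance of the response with a ridge function. Lemma \ref{lem:key} below is a form of the second fact, combined with the Fourier representation of \citet{barron}. Those authors apply it to an approximation of the regression function, whereas we apply it to a bump at the point of interest. The idea that half-spaces suffice to detect non-constancy on a leaf is also behind BRM's use of Cram\'er--Wold.

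Recently, \citet{xct} have proved pointwise rates for axis-aligned trees stopped by a threshold, under a sufficient impurity decrease condition. They too control the bias by the stopping test and the leaf size by the gains of earlier splits, but their gain is divided by the full sample size rather than the node size.

\subsection{Contributions of this paper}
Theorem \ref{thm:false} disproves the printed statement, so some change of hypotheses is unavoidable. Our main result, Theorem \ref{thm:main}, proves convergence for the unchanged estimator and every $r_n\to0$, at each continuity point whose leaves are not too thin. Its proof uses one Fourier integral, one Gaussian union bound and two dilations of the leaf. It needs no nesting, no Lipschitz condition and no assumption on the jumps.

Two complements bring this back to the original form. Theorem \ref{thm:slow} changes only the threshold condition of BRM and recovers their conclusion, with no assumption on leaf size. Theorem \ref{thm:keep} instead keeps their threshold condition and adds a bound on the number of leaves. We use no result of BRM.

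\subsection{Organization of this paper}
Section \ref{sec:method} recalls the method, Section \ref{sec:prop} states the results, and Section \ref{sec:end} lists what is left open. All proofs are in Appendix \ref{app}.

\section{Methodology}\label{sec:method}
Let $\Omega=(0,1]^p$, which differs from the closed cube by a null set. At each design point $z\in\Omega\cap n^{-1}\mathbb Z^p$ we observe
\[
w(z)=f(z)+\eps(z).
\]
For a bounded set $A\subset\mathbb R^p$, let $|A|$ be the number of points of $n^{-1}\mathbb Z^p$ in $A$, and let $\sum_A$ denote summation over them. For $A\subset\Omega$, write $\bar w_A$ for the mean of $w$ over these points and $\ssq(A)=\sum_A(w-\bar w_A)^2$.

\subsection{Recursive partitioning}
Suppose that a half-space $H$ contains a fraction $\pi\in(0,1)$ of the design points of a node $N$. The impurity gain of this split is
\begin{equation}\label{eq:gain}
\gain(N,H)=\frac{\ssq(N)-\ssq(N\cap H)-\ssq(N\setminus H)}{|N|}
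=\pi(1-\pi)\big(\bar w_{N\cap H}-\bar w_{N\setminus H}\big)^2,
\end{equation}
by the usual analysis of variance identity. Let $\gain(N)$ be the largest gain, or $0$ if $|N|\le1$. Starting from $\Omega$, the ORT algorithm splits a node along a best hyperplane whenever $\gain(N)>r_n$. Its leaves are therefore convex, and
\begin{equation}\label{eq:stop}
\gain(L)\le r_n\quad\text{for every leaf }L.
\end{equation}

\subsection{The estimator}
Let $L_n(x)$ be the leaf containing $x\in\Omega$. The estimator is $\fh(x)=\bar w_{L_n(x)}$. The trees are called \emph{nested} if $L_{n+1}(x)\subset L_n(x)$ for all $x$ and $n$; BRM take this to be the case.

\section{Statistical Properties}\label{sec:prop}
\noindent\textbf{Notations \& Assumptions:} Let $\mu$ be Lebesgue measure and $B(x,s)$ a closed Euclidean ball. Put
\[
\omega(x,s)=\sup\{|f(z)-f(x)|:z\in\Omega\cap B(x,s)\}.
\]
The pixels $z+(-1/n,0]^p$ of the design points partition $\Omega$, and $[x]_n$ is the design point whose pixel contains $x$. The constant $C$ depends only on $p$ and may change between occurrences. BRM impose conditions A1--A6 on $f$, of which we need only the consequence F below. The labels A7 and A8 are theirs.
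\begin{itemize}
\item[F:] $f$ is bounded, and continuous at almost every point.
\item[A7:] For each $n$, the errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.
\item[A8:] $\sum_n\sqrt{r_n}<\infty$.
\item[A8$'$:] $r_n\to0$, and $r_n\ge(\log n)^{-a}$ for some $a<1/2$ and all large $n$.
\end{itemize}
The errors at different resolutions may have any joint law. Except in Lemma \ref{lem:depth} and Theorem \ref{thm:slow}, the tree may be any data-dependent tree of hyperplane splits that satisfies \eqref{eq:stop}. If a leaf of such a tree has no design point, $\fh$ is undefined there.

Fix a smooth, radially nonincreasing function $\psi$ on $\mathbb R^p$ that equals $1$ on $B(0,1/2)$ and $0$ outside $B(0,1)$. Put $q_{x,s}(z)=\psi((z-x)/s)$. The first result contains all that we need from the stopping rule.

\begin{lemma}\label{lem:key}
For every leaf $L$ with $|L|\ge1$, every half-space $H$, and all $x\in\Omega$ and $s>0$,
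\[
\text{\rm(i) }\ \Big|\sum_{L\cap H}(w-\bar w_L)\Big|\le\tfrac12\sqrt{r_n}\,|L|,
\qquad
\text{\rm(ii) }\ \Big|\sum_{L}(w-\bar w_L)\,q_{x,s}\Big|\le\frac{C\sqrt{r_n}}{s}\,|L|.
\]
\end{lemma}

\noindent Part (i) already shows that A8 cannot suffice.

\begin{theorem}\label{thm:false}
In every dimension, $|\fh(z)-w(z)|\le n^p\sqrt{r_n}$ at each design point $z$. If $p=1$ and F, A7 and A8 hold, then almost surely $\fh(x)$ fails to converge to $f(x)$ on a set of positive measure.
\end{theorem}

\begin{remark}\rm
Taking $f=0$ refutes Theorem 3.9 of BRM, both for the ORT algorithm and for the variant that enforces nesting by growing each tree from the previous one. If nesting is read instead as a hypothesis on the output, then for $p=1$ that theorem can hold only vacuously, since its conclusion has probability zero. The gap is in the proof of their Theorem 3.2, which claims $|L_n(x)|\to\infty$. That proof halves a leaf, which may contain only one point. It also assigns a $\chi^2$ law to the resulting contrast, although the same data selected the leaf.
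\end{remark}

\noindent The next theorem is the main result. It shows that consistency at a continuity point can fail only through thin leaves.

\begin{theorem}\label{thm:main}
Assume A7, and let $f$ be arbitrary. Almost surely, for all large $n$,
\begin{equation}\label{eq:main}
|\fh(x)-f(x)|\le\omega(x,s)+\frac{C\sqrt{r_n}}{s^{p+1}}+\frac{C\sigma}{s^p}\sqrt{\frac{\log n}{n\rho}}
\end{equation}
for all $x\in\Omega$, $s\in(0,1]$ and $\rho\ge4p/(ns)$ such that $L_n(x)$ contains a ball of radius $\rho$.

Consequently, if $r_n\to0$, then almost surely $\fh(x)\to f(x)$ at every continuity point $x$ for which $L_n(x)$ contains a ball of radius $\rho_n$ with $n\rho_n/\log n\to\infty$.
\end{theorem}

\noindent The ball need not contain $x$, and the leaves need not shrink. To verify the thickness condition, we bound the depth $d(z)$ of the leaf containing $z$, where the root has depth $0$.

\begin{lemma}\label{lem:depth}
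The ORT algorithm satisfies $\sum_\Omega d^2\le4r_n^{-2}\sum_\Omega w^4$.
\end{lemma}

\begin{theorem}\label{thm:slow}
Assume F, A7 and A8$'$, and let the trees be produced by the ORT algorithm. Almost surely, $\fh(x)\to f(x)$ for almost every $x$
\begin{enumerate}
\item[\rm(i)] along $n=2^k$, and
\item[\rm(ii)] along all $n$, if the trees are nested.
\end{enumerate}
If $f$ is Lipschitz near almost every point, the error in both cases is $O\big(r_n^{1/(2p+4)}\big)$ for almost every $x$.
\end{theorem}

\noindent Part (ii) is Theorem 3.9 of BRM with A8$'$ in place of A8. Separately grown trees have no reason to be nested, so part (i) is the more useful form. For $p\le2$ the rate is at least as fast as the one stated in their Theorem 3.10; for $p\ge3$ it is slower.

Finally, A8 can be kept if the tree does not have too many leaves. This version allows thin leaves and evaluates the estimator pixel by pixel.

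\begin{theorem}\label{thm:keep}
Assume F, A7 and A8, and let $K_n$ be the number of leaves. Almost surely, if $\sum_nK_nn^{-p}\log n<\infty$, then $\fh([x]_n)\to f(x)$ for almost every $x$.
\end{theorem}

\noindent The proof of Theorem 3.2 in BRM aims to show that a leaf holds at least of order $1/r_n$ points. If this holds uniformly over the leaves, then $K_n=O(r_nn^p)$. For nonincreasing thresholds A8 gives $r_n=O(n^{-2})$, and the added condition follows.

\section{Concluding Remarks}\label{sec:end}
The stopping test controls the bias without any analysis of the jump set. What requires a separate hypothesis or argument is that the leaves keep enough data, and A8 works against this. Our results add to or alter the printed hypotheses, and we do not claim that our conditions are the weakest possible. In particular, we have not decided whether nesting, read as a hypothesis on the output, suffices under A8 when $p\ge2$. Nor do we know whether Theorem \ref{thm:slow} holds along all $n$ without nesting, or for polynomially small thresholds.

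\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:key}}
(i) Let $\pi=|L\cap H|/|L|$. The sum vanishes if $\pi\in\{0,1\}$. Otherwise it equals $|L|\pi(1-\pi)(\bar w_{L\cap H}-\bar w_{L\setminus H})$. By \eqref{eq:gain} and \eqref{eq:stop}, its square is
\[
|L|^2\pi(1-\pi)\gain(L,H)\le|L|^2r_n/4 .
\]

(ii) For $\xi\ne0$, put $u(z)=\xi\cdot(z-x)/s$ and $R=\sqrt p\,\|\xi\|/s$. On $\Omega$ we have $|u|\le R$, so
\[
e^{iu(z)}=e^{-iR}+\int_{-R}^{R}ie^{it}\,\mathbb I\{u(z)>t\}\,dt .
\]
Since $\sum_L(w-\bar w_L)=0$ and $\{u>t\}$ is a half-space, part (i) gives
\[
\Big|\sum_L(w-\bar w_L)e^{iu}\Big|\le R\sqrt{r_n}\,|L|.
\]
By Fourier inversion, $\psi(v)=\int e^{i\xi\cdot v}g(\xi)\,d\xi$ with $g$ rapidly decreasing. Integrating in $\xi$ proves (ii), with $C=\sqrt p\int\|\xi\|\,|g(\xi)|\,d\xi$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:false}}
Order the design points by a linear functional that is injective on them. This exhibits each single point $z$ as the difference of two nested half-spaces, restricted to the design. Lemma \ref{lem:key}(i) then gives $|w(z)-\fh(z)|\le\sqrt{r_n}\,|L_n(z)|\le n^p\sqrt{r_n}$.

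Now let $p=1$. By A8, $n\sqrt{r_n}\to0$ along a subsequence. Let $G_n$ be the union of those intervals $[i/n,(i+1)/n]$, $1\le i<n$, whose two endpoints both have error greater than $\sigma$. The mean of $\mu(G_n)$ tends to $c=\mathbb P(\eps>\sigma)^2>0$, and its variance is $O(1/n)$. Hence $\mu(G_n)\to c$ almost surely along a further subsequence. The points lying in infinitely many $G_n$ of this subsequence then form a set of measure at least $c$.

Let $x$ be a continuity point in this set, and consider those $n$ of the subsequence with $x\in G_n$. Either the interval $L_n(x)$ has no design point, and $\fh(x)$ is undefined, or it contains a design point $z$ adjacent to $x$ with $\eps(z)>\sigma$. In the second case,
\[
\fh(x)=\fh(z)\ge f(z)+\sigma-n\sqrt{r_n}=f(x)+\sigma-o(1).
\]
So $\fh(x)$ does not converge to $f(x)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Write $L=L_n(x)$ and $q=q_{x,s}$. Since $w=f+\eps$,
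\begin{equation}\label{eq:id}
\big(\bar w_L-f(x)\big)\sum_Lq=\sum_L\big(f-f(x)\big)q-\sum_L(w-\bar w_L)q+\sum_L\eps q .
\end{equation}
In absolute value, the first term on the right is at most $\omega(x,s)\sum_Lq$, and the second is at most $C\sqrt{r_n}|L|/s$ by Lemma \ref{lem:key}(ii). So \eqref{eq:main} follows from
\begin{equation}\label{eq:two}
\sum_Lq\ge\frac{s^p|L|}{C}
\qquad\text{and}\qquad
\Big|\sum_L\eps q\Big|\le C\sigma|L|\sqrt{\frac{\log n}{n\rho}} .
\end{equation}

For both bounds we use that a bounded convex set $A\supset B(y,2\sqrt p/n)$ satisfies
\begin{equation}\label{eq:count}
2^{-p}n^p\mu(A)\le|A|\le2^pn^p\mu(A).
\end{equation}
Indeed, with $A_\lambda=y+\lambda(A-y)$, convexity gives $A_\lambda+B(0,\sqrt p/n)\subset A_{\lambda+1/2}$. The pixels of the lattice points of $A$ therefore cover $A_{1/2}$ and lie in $A_{3/2}$.

\medskip\noindent\textbf{The weights.} Put $t=s/(2\sqrt p)$ and $L'=x+t(L-x)$. Then $L'\subset L\cap B(x,s/2)$, so $q=1$ on $L'$. Also, $L'$ contains a ball of radius $t\rho\ge2\sqrt p/n$. Applying \eqref{eq:count} to $L'$ and $L$ gives $\sum_Lq\ge|L'|\ge(t/4)^p|L|$, which is the first bound.

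\medskip\noindent\textbf{The noise.} A \emph{run} is a set of consecutive design points on a line parallel to the first axis. There are at most $n^{p+1}$ runs. For a given run $I$, the inequality
\begin{equation}\label{eq:run}
\Big|\sum_I\eps\Big|\le\sigma\sqrt{2(p+3)\,|I|\log n}
\end{equation}
fails with probability at most $2n^{-p-3}$. By the Borel--Cantelli lemma, almost surely \eqref{eq:run} holds for all runs once $n$ is large. This event does not involve $x$, $s$, $\rho$ or the tree.

Let $B(y,\rho)\subset L$, and suppose that the design points of $L$ form $\ell$ runs, on distinct lines. The set $L''=y+2(L-y)$ contains $L+B(0,\rho)$, so it has at least $n\rho$ lattice points on each of these lines. Hence $\ell n\rho\le|L''|\le8^p|L|$ by \eqref{eq:count}. The design points of any convex $A\subset L$ form at most $\ell$ runs, so \eqref{eq:run} and the Cauchy--Schwarz inequality give
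\[
\Big|\sum_A\eps\Big|\le C\sigma\sqrt{\ell\,|L|\log n}\le C\sigma|L|\sqrt{\frac{\log n}{n\rho}} .
\]
Each set $\{q>v\}$, $0<v<1$, is a ball. Taking $A=L\cap\{q>v\}$ and integrating over $v$ gives the second bound in \eqref{eq:two}.

This proves \eqref{eq:main}. For the convergence statement, let $n\to\infty$ and then $s\to0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:depth}}
Let $N$ be an internal node. Telescope \eqref{eq:gain} over the internal nodes $M\subseteq N$, each of which has gain above $r_n$:
\[
r_n\sum_{M\subseteq N}|M|\le\ssq(N)\le\sum_Nw^2 .
\]
Now sum over $N$. A design point of depth $d$ lies in $d$ internal nodes, and so is counted in $d(d+1)/2$ pairs $M\subseteq N$. Therefore
\[
\frac{r_n}2\sum_\Omega d^2\le\sum_\Omega d\,w^2\le\Big(\sum_\Omega d^2\Big)^{1/2}\Big(\sum_\Omega w^4\Big)^{1/2},
\]
which is the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:slow}}
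Let $n>p$, $D=\lceil\frac14\log_2n\rceil$, and $E_n=\{x\in\Omega:B(x,n^{-1/2})\not\subset L_n(x)\}$. The nodes of depth less than $D$ use at most $2^D\le2n^{1/4}$ hyperplanes. The points of $\Omega$ within distance $n^{-1/2}$ of these hyperplanes or of $\partial\Omega$ thus have measure at most $Cn^{-1/4}$.

For any other $x$, the ball $B(x,n^{-1/2})$ lies in $\Omega$, meets none of these hyperplanes, and contains $[x]_n$. It therefore lies in a single leaf unless $d([x]_n)>D$. By Markov's inequality and Lemma \ref{lem:depth},
\[
\mu(E_n)\le Cn^{-1/4}+\frac{4}{(r_nD)^2}\cdot\frac1{n^p}\sum_\Omega w^4 .
\]
For $n=2^k$, the right side has expectation $O(k^{2a-2})$, which is summable. So almost surely $\sum_k\mu(E_{2^k})<\infty$, and almost every $x$ satisfies $B(x,2^{-k/2})\subset L_{2^k}(x)$ for all large $k$. If the trees are nested, choosing $k$ with $n\le2^k<2n$ gives $B(x,(2n)^{-1/2})\subset L_n(x)$ for all large $n$.

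In both cases \eqref{eq:main} applies with $\rho=(2n)^{-1/2}$ and $s=r_n^{1/(2p+4)}$. Its second term equals $Cs$, and its third is $o(s)$ by A8$'$. Its first term tends to zero at continuity points, and is $O(s)$ if $f$ is Lipschitz near $x$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:keep}}
Fix a rational point $y\in\Omega$ and rational numbers $c$, $\delta>0$ and $s>0$ such that $f\ge c$ on $\Omega\cap B(y,s)$. Put $q=q_{y,s}$, and let $U_n$ be the union of the leaves whose mean is less than $c-2\delta$. Summing Lemma \ref{lem:key}(ii) over these leaves gives
\begin{equation}\label{eq:bad}
2\delta\sum_{U_n}q\le\sum_{U_n}(f-\fh)q\le\frac{C\sqrt{r_n}\,n^p}{s}-\sum_{U_n}\eps q .
\end{equation}
For a fixed set $U$, the Chernoff bound with parameter $2\delta/\sigma^2$, together with $q^2\le q$, yields
\[
\mathbb P\Big(-\sum_U\eps q>\delta\sum_Uq+t\Big)\le e^{-2\delta t/\sigma^2}.
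\]
Half-spaces pick out at most $(m+1)^{p+1}$ subsets of $m$ points in $\mathbb R^p$ \citep[Chapter 13]{dgl}. A tree with $K$ leaves arises from $K-1$ choices of a cell and a half-space. So, for $n\ge2$, unions of leaves of such trees pick out at most $n^{CK}$ sets of design points. This is the usual partition count, as in \citet{nobel}.

Take $t=(C+2)\sigma^2K\log n/(2\delta)$. A union bound over these sets and over $K\ge1$ has total probability at most $2n^{-2}$. Hence, by \eqref{eq:bad}, almost surely for all large $n$,
\[
\delta\int_\Omega q([x]_n)\,\mathbb I\{[x]_n\in U_n\}\,dx=\frac{\delta}{n^p}\sum_{U_n}q
\le\frac{C\sqrt{r_n}}{s}+\frac{C\sigma^2K_n\log n}{\delta\,n^p}.
\]
The right side is summable by hypothesis. For $x\in\Omega\cap B(y,s/4)$ we have $q([x]_n)=1$ once $n$ is large. So almost every such $x$ has $[x]_n\notin U_n$ eventually, and thus $\liminf_n\fh([x]_n)\ge c-2\delta$.

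There are countably many choices of $(y,c,\delta,s)$. At a continuity point $x$, they make $c-2\delta$ arbitrarily close to $f(x)$ with $x\in B(y,s/4)$. Therefore $\liminf_n\fh([x]_n)\ge f(x)$ almost everywhere. The same argument applied to $-w$ bounds the upper limit. \hfill$\square$

\end{document}
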